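# Exact Efficiency Gains from Removing Instruments: The Role of Tied Confounders

Claude

*Autonomous unpublished manuscript*

**Summary.** Covariate selection methods in causal inference remove instruments to reduce variance, and then use a doubly robust estimator to guard against a wrong outcome model. We determine how much of the variance reduction survives this protection.

We work near a law with a constant effect, homoscedastic Gaussian errors and strict overlap. The propensity score and the identity of the instruments are known. The outcome regression and the covariate distribution are known only up to small, otherwise unrestricted, perturbations.

For every covariate distribution, in any dimension, the local minimax risk for the average treatment effect is the classical bound with the propensity score averaged over units whose retained covariates are identical. In the constant-effect model, a unit expected to be tied with $\lambda$ others yields the fraction $1-(1-e^{-\lambda})/\lambda$ of the oracle's extra information. The fraction is $\lambda/(1+\lambda)$ when the distribution of the retained covariates is known. It is $2\lambda/(1+2\lambda)$ for the power, at the central law, of uniformly valid tests. All of these bounds are attained.

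## 1. Introduction

An analyst of observational data usually wants two things from a covariate adjustment. The first is protection: if the treatment allocation model is right, the effect estimate should be reliable whatever the outcome regression may be. The second is precision: *instruments*, which predict treatment but not the response, should not inflate the variance (Brookhart et al., 2006).

Ertefaie, Asgharian and Stephens (2013) pursue both aims. They penalize a joint likelihood so as to keep confounders and outcome predictors and discard instruments. They then pass the selected covariates to a propensity score regression, proposed as a doubly robust estimator. Their guarantees are pointwise, and they leave open the variance of the effect estimator and its behaviour after selection. Shortreed and Ertefaie (2017) and Benkeser et al. (2020) give other methods designed to avoid the variance cost of instruments.

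The accepted benchmark for such methods is a semiparametric efficiency bound. Hahn (2004) shows that knowing a covariate to be an instrument lowers the bound of Hahn (1998). Rotnitzky and Smucler (2020) extend the comparison to causal graphs, and Okubo (2026) studies weighted estimands. These bounds concern a fixed law and finite-dimensional submodels. Robins and Ritov (1997) show that bounds of this kind can mislead when the outcome regression is unrestricted. Zeng et al. (2024) obtain rates for discrete confounders with many categories, and Herren and Hahn (2023) compare finite-sample variances when strata are pooled using a known propensity score. None of these papers gives the best attainable variance when the instruments are known and the strata of the confounders are small.

We find that variance exactly, for an arbitrary distribution of the covariates. It depends on a quantity that is absent from the semiparametric bounds: the number of units in the sample that share the same retained covariates. As this number grows, the attainable variance moves from that of full adjustment to that of the oracle along an explicit curve. We also find the curve that applies when the distribution of the retained covariates is known, and the curve that governs honest tests. When ties are rare, the three gains are in the ratio $1:2:4$.

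Our lower bounds hold even if the analyst is told which covariates are instruments. They therefore limit every selection method, and they do not arise from the selection errors studied by Leeb and Pötscher (2005). Throughout, treatment is binary and is given at a single time point.

## 2. Preliminaries & Notation

Ertefaie et al. (2013) classify covariates as treatment predictors (Type I), confounders (Type II) and outcome predictors (Type III). Let $Z$ collect the first type, and let $W$ collect the other two, which an ideal selection retains. We observe $n$ independent copies of $O=(Z,W,D,Y)$, where $D\in\{0,1\}$ is the treatment and $Y$ is the response. There are no unmeasured confounders.

### 2.1 The central law

The central law $P_0$ satisfies the following conditions.

- **C1.** The propensity score $\pi(z,w)=\Pr(D=1\mid Z=z,W=w)$ lies in $[c,1-c]$, for a fixed $c>0$.
- **C2.** $Y=\theta_0D+g_0(W)+\varepsilon$, where $\varepsilon\sim N(0,1)$ is independent of $(Z,W,D)$.

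The covariates are arbitrary Euclidean random vectors. Their dimensions and the law $P_0$ may change with $n$. Let $F$ be the law of $W$ under $P_0$, and define
$$
\rho(w)=E_0(\pi\mid W=w),\qquad u=\pi-\rho,\qquad \Delta(w)=\operatorname{var}_0(\pi\mid W=w),\qquad \lambda(w)=(n-1)F(\{w\}).
$$
Here $\rho$ is the propensity score without the instruments, and $\Delta$ measures the strength of the instruments. The quantity $\lambda(w)$ is the expected number of other units tied with a unit at $w$.

The semiparametric information about a constant effect, under full and under oracle adjustment, is
$$
I_F=E_0\{\pi(1-\pi)\},\qquad I_O=E_0\{\rho(1-\rho)\}=I_F+E_0\Delta(W).
$$
The corresponding variance bounds for the average treatment effect are
$$
V_F=E_0\frac1{\pi(1-\pi)},\qquad V_O=E_0\frac1{\rho(1-\rho)}.
$$

### 2.2 Neighbourhoods

For $\delta>0$, let $\mathcal N_\delta$ consist of the laws with the same propensity score $\pi$ for which:

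1. the law of $(Z,W)$ has a density in $[e^{-\delta},e^\delta]$ relative to its law under $P_0$;
2. $Y=\theta D+g(W)+\sigma(W)\varepsilon$, with $\varepsilon$ as in C2 and with $|\theta-\theta_0|$, $\|g-g_0\|_\infty$ and $\|\sigma-1\|_\infty$ at most $\delta$.

Let $\mathcal N^\circ_\delta\subset\mathcal N_\delta$ contain those laws under which $W\sim F$.

To allow heterogeneous effects, define $\mathcal N^{\rm ate}_\delta$ in the same way as $\mathcal N_\delta$, but with outcome mean $\theta_0D+g_0(W)+r_D(W)$, where $\|r_0\|_\infty,\|r_1\|_\infty\le\delta$. In that model the target is the average treatment effect, $\theta=\theta_0+E\{r_1(W)-r_0(W)\}$.

For each of these sets, put
$$
R_n(\mathcal N)=\inf_{\hat\theta}\ \sup_{P\in\mathcal N}\ nE_P(\hat\theta-\theta)^2 .
$$
The estimator may depend on $P_0$ and $\delta$. We write $x_{n,\delta}\simeq y_n$ when $\lim_{\delta\downarrow0}\limsup_{n}|x_{n,\delta}-y_n|=0$.

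**Remark 1:** Under every law in these sets, $Z$ is an exact instrument and the treatment model is correct. They are therefore laws under which a doubly robust method is meant to work.

**Remark 2:** The central law may have $Z$ independent of $W$, a logistic $\pi$ with bounded index, and a linear $g_0$, as in the graph and working models of Ertefaie et al. (2013). Like their conditional likelihood, our model does not treat the independence as known. If it were known exactly, $\rho(w)$ could be estimated by averaging $\pi(Z_j,w)$ over the whole sample, and our lower bounds would not apply.

Section 3 gives the bounds and an estimator. Section 4 evaluates the bounds numerically, and Section 5 discusses their scope. The proofs are in the Appendix.

## 3. Ties and Treatment Effect Estimation

### 3.1 The tie-averaged propensity score

Write $\pi_i=\pi(Z_i,W_i)$, and define
$$
T_i=\{j:W_j=W_i\},\qquad \bar\pi_i=\frac1{|T_i|}\sum_{j\in T_i}\pi_j .
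$$
For every function $r$,
$$
\sum_i(D_i-\bar\pi_i)\,r(W_i)=\sum_i(D_i-\pi_i)\,r(W_i). \tag{1}
$$
So $\bar\pi_i$ protects against an error in the outcome regression exactly as well as $\pi_i$ does, although part of the variation due to the instruments has been averaged away. Theorem 1 shows that no procedure can remove more of it.

Averaging known sampling probabilities is familiar from the balance heuristic of Veach and Guibas (1995), and is related to the weight smoothing of Beaumont (2008). Our contribution here is its optimality among all estimators.

### 3.2 Main Theorems

Define
$$
\kappa_1(\lambda)=1-\frac{1-e^{-\lambda}}{\lambda},\qquad
\kappa_2(\lambda)=\frac{\lambda}{1+\lambda},\qquad
\kappa_3(\lambda)=\frac{2\lambda}{1+2\lambda},
$$
with $\kappa_1(0)=0$. Put
$$
I_j=I_F+E_0\big[\Delta(W)\,\kappa_j\{\lambda(W)\}\big],\qquad
V=E_0\frac1{\bar\pi_1(1-\bar\pi_1)} .
$$
These quantities depend on $n$. They satisfy $I_F\le I_1\le I_2\le I_3\le I_O$ and $V_O\le V\le V_F$.

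**Theorem 1 (Local minimax risk).** *Under C1 and C2,*

*(a)* $R_n(\mathcal N_\delta)\simeq 1/I_1$;

*(b)* $R_n(\mathcal N^{\rm ate}_\delta)\simeq V$.

Since $I_1=E_0\{\bar\pi_1(1-\bar\pi_1)\}+O(1/n)$, both parts say that the classical formula holds with $\bar\pi$ as the propensity score.

Knowing the distribution of $W$ does not change the semiparametric bound for a constant effect. The next theorem shows that it does change the attainable risk.

**Theorem 2 (Known distribution of the retained covariates).** *Under C1 and C2,* $R_n(\mathcal N^\circ_\delta)\simeq1/I_2$.

One might ask for less than a small risk throughout the neighbourhood. A confidence set could be required to be valid throughout it, but precise only at $P_0$, where the working models are right. This is the point of view of Cai and Low (2004) and Armstrong and Kolesár (2018).

Fix $\alpha\in(0,1)$ and $h\ne0$. Let $\beta_n(\mathcal N)$ be the largest power at $P_0$ among tests of level $\alpha$ for the hypothesis
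$$
\{P\in\mathcal N:\ \theta=\theta_0+h/\sqrt n\}.
$$
Let $\Phi$ be the standard normal distribution function, and put $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 3 (Power envelope).** *Under C1 and C2,*
$$
\beta_n(\mathcal N_\delta)\simeq\Phi\big(|h|\sqrt{I_3}-z_\alpha\big),
$$
*and the same holds for $\beta_n(\mathcal N^\circ_\delta)$.*

In particular, this bounds the probability under $P_0$ that an honest confidence set excludes $\theta_0+h/\sqrt n$. The three bounds differ, but they reach their extreme values under the same conditions.

**Corollary 4.** *Assume C1, and let $j\in\{1,2,3\}$.*

*(a) $I_O-I_j\to0$ if and only if $E_0\{\Delta/(1+\lambda)\}\to0$. Also, $I_j-I_F\to0$ if and only if $E_0\{\Delta\min(\lambda,1)\}\to0$.*

*(b) Suppose that $W$ has $d=d_n$ independent coordinates with a common fixed law on a finite set, of entropy $\mathcal H>0$. If $\limsup d\mathcal H/\log n<1$, then $I_O-I_j\to0$ and $V-V_O\to0$. If $\liminf d\mathcal H/\log n>1$, then $I_j-I_F\to0$ and $V_F-V\to0$.*

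**Remark 3:** If even one retained covariate is continuous, then $\lambda\equiv0$ and nothing is gained. This extreme case is in the spirit of Robins and Ritov (1997). It also shows that retaining one superfluous continuous covariate can cancel the whole benefit of removing the instruments.

### 3.3 Estimation

The bound $1/I_1$ is attained by a small change to the estimator of Robins, Mark and Newey (1992), on which Ertefaie et al. (2013) also build. Let $\tilde\pi(z,w)\in[c,1-c]$ and $\tilde g(w)$ be working functions. Define
$$
S_i=D_i-\frac1{|T_i|}\sum_{j\in T_i}\tilde\pi(Z_j,W_j),\qquad
\hat\theta=\frac{\sum_iS_i\{Y_i-\tilde g(W_i)\}}{\sum_iS_iD_i}. \tag{2}
$$

**Proposition 5.** *Suppose that C1 holds and that $Y=\theta D+g(W)+\varepsilon$, where $E(\varepsilon\mid Z,W,D)=0$ and $E(\varepsilon^2\mid Z,W,D)$ is uniformly bounded. Let $\tilde\pi$ and $\tilde g$ be nonrandom, or condition on an independent sample used to fit them. With $\|\cdot\|$ the $L^2$ norm,*
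$$
\hat\theta-\theta=O_p\big\{n^{-1/2}(1+\|\tilde g-g\|)+\|\tilde\pi-\pi\|\,\|\tilde g-g\|\big\}.
$$
*Suppose further that the data law satisfies C2, that both norms tend to zero, and that their product is $o(n^{-1/2})$. Then $\sqrt{nI_1}(\hat\theta-\theta)\to N(0,1)$ in distribution.*

### 3.4 The Procedure Summary

Given the division of the covariates into $Z$ and $W$, the procedure is as follows.

1. On a separate sample, fit the propensity score on all covariates, including the instruments. Fit the outcome regression on the retained covariates.
2. Average the fitted propensity scores within each group of units that have the same retained covariates.
3. Compute (2).

The averaging step has no tuning parameter.

## 4. Numerical Illustration

Let $Z$ be a fair binary instrument, independent of $W$, that sets the propensity score to $0.1$ or $0.9$. Then $1/I_F=11.11$ and $1/I_O=4$. Table 1 evaluates our formulas when $W$ is uniform on a finite set.

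**Table 1.** Fractions of the oracle's gain, and the corresponding variances.

| $\lambda$ | $\kappa_1$ | $\kappa_2$ | $\kappa_3$ | $1/I_1$ | $1/I_2$ | $1/I_3$ |
|---|---|---|---|---|---|---|
| 0.1 | 0.048 | 0.091 | 0.167 | 10.23 | 9.57 | 8.57 |
| 0.5 | 0.213 | 0.333 | 0.500 | 8.06 | 6.98 | 5.88 |
| 1 | 0.368 | 0.500 | 0.667 | 6.72 | 5.88 | 5.08 |
| 2 | 0.568 | 0.667 | 0.800 | 5.53 | 5.08 | 4.59 |
| 5 | 0.801 | 0.833 | 0.909 | 4.58 | 4.48 | 4.25 |

At $n=500$, retaining nine independent fair binary covariates gives $\kappa_1\approx0.36$. Retaining twelve gives $\kappa_1\approx0.06$.

## 5. Discussion

Even perfect selection delivers only part of the oracle's precision if the estimator must remain reliable when the outcome model is wrong. That part is fixed by the ties among the retained covariates. Our results do not contradict the pointwise selection theorem of Ertefaie et al. (2013). They give the exact limit on strengthening it to a uniform guarantee for the effect estimator.

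The results have several restrictions. The central law has a constant effect and homoscedastic Gaussian errors, and only Theorem 1(b) lets the effect vary in the neighbourhood. The upper bounds take the covariate types as given. The procedures that attain Theorems 2 and 3 also use features of $P_0$. Finally, the perturbations are unrestricted functions of $W$, so further assumptions on $g$ or on the law of $Z$ given $W$ can permit larger gains.

## Appendix A. Conventions

The functions $\rho,u,\Delta,\lambda$ are always computed under $P_0$, and a subscript $i$ denotes evaluation at unit $i$. The *design* $\mathcal D$ is the collection of all $(Z_i,W_i,D_i)$. Put
$$
y_i=Y_i-\theta_0D_i-g_0(W_i).
$$
We take $\delta\le1$ to be small. Constants $C$, and those in $O(\delta)$, do not depend on $n$ or $\delta$. Every $I_j$ is at least $c(1-c)$.

For the lower bounds, partition the range of $W$ into *cells* $C_k$. Each atom of $F$ is a cell. The remainder is cut into finitely many cells of $F$-mass at most $n^{-3}$.

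Fix $\Lambda\ge2$. Call a cell *light* if $nF(C_k)\le\Lambda$, and *heavy* otherwise. There are at most $n/\Lambda$ heavy cells. Each is an atom on which $\lambda\ge\Lambda/2$.

Let $N_k$ be the number of units in $C_k$. In every experiment below, $N_k$ is binomial or conditionally Poisson, with mean at most $3nF(C_k)$. Hence, for fixed $K\ge1$ and $\Lambda$,
$$
\sum_{k\ \rm light}E\big(K^{N_k}1\{N_k\ge1\}\big)=O(n),\qquad
\sum_{k\ \rm nonatomic}E\big(K^{N_k}1\{N_k\ge2\}\big)=O(1/n). \tag{3}
$$
The second bound lets us interchange cells and tie classes, at a negligible cost, in the expectations below.

## Appendix B. Lemmas

**Lemma 6.** *Let $f$ be Lipschitz on $[c,1-c]$, and put $A_f=\sum_if(\bar\pi_i)$.*

*(a) Suppose that the covariates are i.i.d., with density in $[e^{-\delta},e^\delta]$ relative to $P_0$. Then $\operatorname{var}A_f=O(n)$ and $EA_f=nE_0f(\bar\pi_1)+O(\delta n)$.*

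*(b) Suppose that they form a Poisson process of intensity $n\ell\,dP_0$, where $1\le\ell\le e^\delta$. Then $EA_f=nE_0f(\bar\pi_1)+O(\delta n+\sqrt n)$.*

*(c) $E_0\{\bar\pi_1(1-\bar\pi_1)\}=I_1+O(1/n)$.*

*Proof.* Adding a unit to a tie class of size $N\ge1$ moves its average by at most $1/(N+1)$. So adding any unit changes $A_f$ by at most $\|f\|_\infty+\operatorname{Lip}(f)$. The Efron–Stein inequality gives the variance bound.

In (a), the sample can be coupled with a $P_0$-sample so that $O(\delta n)$ units differ on average. In (b), the process is the union of a Poisson process of intensity $n\,dP_0$ and, on average, $O(\delta n)$ further points. The former can be coupled with a $P_0$-sample of size $n$ so that at most $\sqrt n$ units differ on average. These couplings give the two means.

For (c), conditioning on all the $W_j$ gives
$$
E_0\{\bar\pi_1(1-\bar\pi_1)\}=I_O-E_0(\Delta_1/|T_1|).
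$$
Moreover,
$$
E_0(1/|T_1|\mid W_1)=\int_0^1\Big(1-\frac{\lambda_1x}{n-1}\Big)^{n-1}dx=\int_0^1e^{-\lambda_1x}\,dx+O(1/n),
$$
uniformly in $W_1$. The last integral is $1-\kappa_1(\lambda_1)$. ∎

**Lemma 7.** *Let $P\in\mathcal N_\delta$, and suppose that $E\{k(O_1,O_2)^2\mid W_1=W_2=w\}\le K^2$ at every atom $w$. Then*
$$
\operatorname{var}\sum_{i\ne j}\frac{1\{W_i=W_j\}\,k(O_i,O_j)}{1+\lambda_i}\le CK^2n .
$$

*Proof.* Put $p(w)=P(W=w)$, so that $p\le e^\delta\lambda/(n-1)$. Hoeffding's variance formula bounds the variance by
$$
CK^2\,E\frac{n^3p(W)^2+n^2p(W)}{\{1+\lambda(W)\}^2}\le CK^2n.\qquad∎
$$

The next lemma uses the completeness of an exponential family. Lindsay (1983) uses completeness in a similar way to prove that conditional scores are efficient in mixture models.

**Lemma 8.** *Let $\zeta=(a_0,a_1)$ be uniform on $\mathcal S=[\delta/4,\delta/2]\times[0,\delta/4]$. Given $\zeta$, let $x_1,\dots,x_N$ be a Poisson process of intensity $\mu e^{a_0+a_1x}G(dx)$, where $G$ is a probability measure on $[c,1-c]$. Put $U=\sum_ix_i$.*

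*For continuous $f$ and $\eta>0$, there is a finite $M=M(f,\eta,\delta,\Lambda)$ with the following property. For every $\mu\in(0,\Lambda]$ and every $G$, some continuous $B:\mathcal S\to[-M,M]$ satisfies*
$$
E\Big[N\big\{E(B(\zeta)\mid x_1,\dots,x_N)-f(U/N)\big\}^2\Big]\le\eta\mu .
$$
*The integrand is taken to be zero when $N=0$.*

*Proof.* Put
$$
L_\zeta(N,U)=\exp\Big\{a_0N+a_1U-\mu\int e^{a_0+a_1x}G(dx)\Big\},
$$
and let $\bar L$ be its average over $\mathcal S$. The posterior mean $\hat B(N,U)$ is the average of $B(\zeta)L_\zeta/\bar L$ over $\mathcal S$.

Define a measure on pairs $(N,U)$ by
$$
m(\{N\}\times dU)=\frac{\mu^{N-1}}{(N-1)!}\,G^{*N}(dU),\qquad N\ge1 .
$$
The expectation in the lemma, divided by $\mu$, equals
$$
\mathcal E(B;\mu,G)=\int\{\hat B-f(U/N)\}^2\,\bar L\,dm .
$$
This expression is also defined at $\mu=0$.

Fix $(\mu,G)$. Suppose that $q\in L^2(\bar L\,dm)$ is orthogonal to $\hat B$ for every continuous $B$. By Fubini's theorem,
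$$
\int q(N,U)\,e^{a_0N+a_1U}\,dm=0
$$
for almost every $(a_0,a_1)\in\mathcal S$. This integral converges absolutely for all $(a_0,a_1)$ and is continuous. That follows from the Cauchy–Schwarz inequality, because $\bar L$ is bounded below and $m$ has all exponential moments.

The uniqueness theorem for Laplace transforms now gives $q=0$. So the functions $\hat B$ are dense in $L^2(\bar L\,dm)$, and some $B$ has $\mathcal E(B;\mu,G)<\eta$.

For fixed $B$, the function $\mathcal E$ is continuous in $(\mu,G)$, with the weak topology on $G$. Indeed, its $N$th term integrates a jointly continuous function of $(x_1,\dots,x_N,\mu,G)$ against $G^{\otimes N}$, and the series converges uniformly. The set of pairs $(\mu,G)$ with $0\le\mu\le\Lambda$ is compact. Hence finitely many functions $B$ suffice, and we take $M$ to bound them all. ∎

**Lemma 9.** *Suppose that the joint law of the design and of latent variables $\zeta_k$, one for each cell, does not depend on $t$. Suppose also that the $\zeta_k$ are independent given $\mathcal D$, and that (3) holds. Let*
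$$
y_i=t\psi_i+\varepsilon_i ,
$$
*where the $\varepsilon_i$ are independent standard normal variables, independent of everything else.*

*Assume that $|\psi_i|\le M$ for a fixed $M$. In a light cell $k$, let $\psi_i$ be a function of $(\mathcal D,\zeta_k)$. In a heavy cell, let it be a function of $\mathcal D$ alone. Put $\hat\psi_i=E(\psi_i\mid\mathcal D)$.*

*For fixed $H$, give $t$ the squared-cosine prior on $[-\tau,\tau]$, where $\tau=H/\sqrt n$. Then, uniformly over estimators,*
$$
nE(\hat t-t)^2\ge\Big(n^{-1}E\sum_i\hat\psi_i^2+10/H^2\Big)^{-1}-o(1).
$$

*Proof.* We may take $|\hat t|\le\tau$, so that the loss $n(\hat t-t)^2$ is at most $4H^2$.

Condition on $\mathcal D$ and consider a light cell. Let $\psi'$ be an independent posterior copy of its vector $\psi$. The chi-square divergence of the law of the cell's responses from $N(t\hat\psi,\mathrm{Id})$ satisfies
$$
1+\chi^2=E\exp\{t^2\langle\psi-\hat\psi,\psi'-\hat\psi\rangle\}\le\exp(8M^4t^4N_k^2).
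$$
The inequality is Hoeffding's lemma, since the exponent is centred and bounded by $4M^2t^2N_k$.

The Kullback–Leibler divergence is at most $\log(1+\chi^2)$, and it adds over cells. By (3), its expected total is $O(n\tau^4)=o(1)$. By Pinsker's inequality, we may therefore replace $\psi$ by $\hat\psi$ at a cost of $o(1)$.

The resulting Gaussian model has Fisher information $E\sum_i\hat\psi_i^2$. The prior has information less than $10/\tau^2$. The van Trees inequality (Gill and Levit, 1995) states that the Bayes mean squared error is at least the reciprocal of the sum of these two informations. ∎

## Appendix C. Proofs of Theorems 1–3

Both constant-effect upper bounds use the following observation.

**(★)** Suppose that $\hat\theta-\theta=A/B$ and that, uniformly over the neighbourhood,
$$
EA^2\le n\{I+O(\delta)+o(1)\},\qquad EB=n\{I+O(\delta)+o(1)\},\qquad \operatorname{var}B=O(n),
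$$
where $I\ge c(1-c)$. Truncate $\hat\theta$ to $[\theta_0-\delta,\theta_0+\delta]$, and set it to $\theta_0$ if $B=0$. By Chebyshev's inequality, the event $B<n(I-\sqrt\delta)$ has probability $O\{1/(n\delta)\}$. On that event the squared error is at most $4\delta^2$. So the normalized risk is at most $1/I+O(\sqrt\delta)+o(1)$.

### Proof of Theorem 1

*Upper bound in (a).* Use (2) with $\tilde\pi=\pi$ and $\tilde g=g_0$, and put $r=g-g_0$. By (1), $\hat\theta-\theta=A/B$, where
$$
A=\sum_iS_i\sigma(W_i)\varepsilon_i+\sum_i(D_i-\pi_i)r(W_i),\qquad B=\sum_iS_iD_i .
$$
The two sums in $A$ are orthogonal, and the second has second moment at most $\delta^2n$. Given the covariates, both $\sum_iS_i^2$ and $B$ have mean $\sum_i\bar\pi_i(1-\bar\pi_i)$ and variance at most $n$. Lemma 6 and (★) give the bound.

*Upper bound in (b).* Put $f_1(x)=1/x$ and $f_0(x)=-1/(1-x)$. Use the estimator
$$
\hat\theta=\theta_0+n^{-1}\sum_if_{D_i}(\bar\pi_i)\,y_i .
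$$
Given the covariates, its mean is $\theta_0+n^{-1}\sum_i(r_1-r_0)(W_i)$. This quantity has expectation $\theta$ and variance $O(\delta^2/n)$. The conditional variance of $\hat\theta$ is at most
$$
\{1+O(\delta)\}\,n^{-2}\sum_i\{\bar\pi_i(1-\bar\pi_i)\}^{-1}.
$$
By Lemma 6(a), the normalized risk is at most $V+O(\delta)$.

*A prior for the covariate law.* Fix $\delta,\eta,\Lambda$ and $H$. For light cells, draw $\zeta_k=(a_{0k},a_{1k})$ independently and uniformly from $\mathcal S$. For heavy cells, set $\zeta_k=(\delta/4,0)$. Put
$$
\ell(z,w)=\exp\{a_{0k}+a_{1k}\pi(z,w)\}\qquad(w\in C_k).
$$
Let the covariate law be proportional to $\ell\,dP_0$. It satisfies the density condition of Section 2.2.

Consider a Poisson process of units with covariate intensity $n\ell\,dP_0$. Since $\ell\ge e^{\delta/4}$, it has at least $n$ points with probability tending to one. On that event, $n$ points chosen at random form an i.i.d. sample from the normalized law. An estimator of $t$ can be truncated to $[-\tau,\tau]$, so the complementary event costs $o(1)$ in normalized risk. It therefore suffices to bound the Bayes risk for $t$ in the Poisson experiment.

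In that experiment the $\zeta_k$ are independent given $\mathcal D$. In a light cell, the posterior is that of Lemma 8, with $\mu=nF(C_k)$ and with $G$ the $P_0$-law of $\pi$ on the cell.

For a Lipschitz function $f$, define $B_k^f$ as follows. In a light cell, it is the variable $B(\zeta_k)$ supplied by Lemma 8. At a heavy atom $w$, it is $f\{\rho(w)\}$. Write $B_i^f$ for its value in the cell of unit $i$, and $\hat B_i^f$ for the posterior mean.

A heavy cell contributes at most $\operatorname{Lip}(f)^2$ to $E\sum_i\{\hat B^f_i-f(\bar\pi_i)\}^2$. Hence
$$
n^{-1}E\sum_i\{\hat B_i^f-f(\bar\pi_i)\}^2\le\eta+C/\Lambda+o(1). \tag{4}
$$
The variables $B^f_k$ are bounded by a constant that does not depend on $n$. Below, $\gamma=(\eta+1/\Lambda)^{1/2}$.

*Lower bound in (a).* Take $f(x)=x$ and $\sigma=1$. Put $\theta=\theta_0+t$, and $g=g_0-tB_k^f$ on $C_k$. For large $n$, all these laws lie in $\mathcal N_\delta$.

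Lemma 9 applies with $\psi_i=D_i-B_i^f$. We have
$$
E\sum_i(D_i-\bar\pi_i)^2=E\sum_i\bar\pi_i(1-\bar\pi_i).
$$
So (4), Lemma 6 and Minkowski's inequality give
$$
n^{-1}E\sum_i\hat\psi_i^2\le I_1+O(\delta+\gamma)+o(1).
$$
Let $n\to\infty$. Then let $H,\Lambda\to\infty$ and $\eta\to0$, and finally let $\delta\to0$.

*Lower bound in (b).* Take $\sigma=1$, and $r_d=tB_k^{f_d}$ on $C_k$ for $d=0,1$. Then $\psi_i=B_i^{f_{D_i}}$. We have
$$
E\sum_if_{D_i}(\bar\pi_i)^2=E\sum_i\{\bar\pi_i(1-\bar\pi_i)\}^{-1}.
$$
The same argument as in (a) gives
$$
n^{-1}E\sum_i\hat\psi_i^2\le V+O(\delta+\gamma)+o(1).
$$

The target is $\theta=\theta_0+t\Gamma$, where
$$
\Gamma=\frac{\sum_km_k(B_k^{f_1}-B_k^{f_0})}{\sum_km_k},\qquad m_k=\int_{W\in C_k}\ell\,dP_0 .
$$
The numerator and the denominator are sums of independent terms, and only the light cells are random. Each therefore has variance $O\{\sum_{\rm light}F(C_k)^2\}=O(1/n)$.

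The denominator is $1+O(\delta)$. The numerator has mean
$$
n^{-1}E\sum_i(\hat B_i^{f_1}-\hat B_i^{f_0})=V+O(\delta+\gamma)+o(1),
$$
by (4), Lemma 6(b) and the identity $f_1(x)-f_0(x)=1/\{x(1-x)\}$. Since $\Gamma$ is bounded, $\Gamma-\Gamma_n\to0$ in $L^2$ for some constants $\Gamma_n=V+O(\delta+\gamma)+o(1)$.

Any estimator $\hat\theta$ gives an estimator $\hat t=(\hat\theta-\theta_0)/\Gamma_n$. In $L^2$ under the prior,
$$
\sqrt n\,\|\hat\theta-\theta\|\ge\Gamma_n\sqrt n\,\|\hat t-t\|-o(1).
$$
Apply Lemma 9 and take the same limits as in (a). The resulting lower bound is $V^2/V=V$. ∎

### Proof of Theorem 2

Put
$$
S_i^\circ=D_i-\rho_i-\frac1{1+\lambda_i}\sum_{j\in T_i}u_j .
$$
This is a second-order correction of the type used by Robins et al. (2008).

Let $P\in\mathcal N^\circ_\delta$, and put $\bar u(w)=E_P(u\mid W=w)=O(\delta)$. Given $O_i$, the sum of the $u_j$ over $j\in T_i\setminus\{i\}$ has mean $\lambda_i\bar u_i$ and variance $\lambda_i\{\Delta_i+O(\delta)\}$. It follows that
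$$
E_P(S_i^\circ\mid W_i)=0 .
$$
It also follows that $E_P(S_i^{\circ2}\mid W_i)$ and $E_P(S_i^\circ D_i\mid W_i)$ both equal
$$
\rho_i(1-\rho_i)-\frac{\Delta_i}{1+\lambda_i}+O(\delta). \tag{5}
$$
The error term vanishes under $P_0$. The expectation of the main term is $I_2$.

*Upper bound.* Use (2) with $S_i^\circ$ in place of $S_i$ and with $\tilde g=g_0$. The sum $\sum_iS_i^\circ(g-g_0)(W_i)$ has mean zero. By Lemma 7, its variance is $O(\delta^2n)$. The same lemma gives $\operatorname{var}\sum_iS_i^\circ D_i=O(n)$. Now (5) and (★) give the bound.

*Lower bound.* We use random signs on cells, as in Robins et al. (2009). Fix $0<a\le\delta/2$, and keep $W\sim F$. Give each light cell an independent fair sign $\omega_k$, and put $\omega_k=0$ for heavy cells.

For $w\in C_k$, let the law of $Z$ given $W=w$ have density $1+a\omega_ku$ relative to $P_0$. Set
$$
\theta=\theta_0+t,\qquad \sigma=1,\qquad g(w)=g_0(w)-t\Big[\rho(w)+\frac{\omega_k}{a\{1+\lambda(w)\}}\Big].
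$$
For large $n$, these laws lie in $\mathcal N^\circ_\delta$, and Lemma 9 applies.

Consider a light cell with $N$ units. Put $U=\sum u_i$ and
$$
q_\pm=\tfrac12\Big\{\prod(1+au_i)\pm\prod(1-au_i)\Big\}.
$$
Given all the $W_i$, the design in the cell has density $q_+$ relative to $P_0$. Also, $E(\omega_k\mid\mathcal D)=q_-/q_+$. Expanding the products gives
$$
|q_+-1|\le2^Na^2,\qquad |q_--aU|\le2^Na^3,\qquad q_+\ge2^{-N}.
$$
Hence $|E(\omega_k\mid\mathcal D)/a-U|\le8^Na^2$.

By (3), the light cells contribute
$$
E_0\sum_{\rm light}S_i^{\circ2}+O_\Lambda(a^2n)+o(n)
$$
to $E\sum_i\hat\psi_i^2$. In heavy cells, $\psi_i=D_i-\rho_i$. By (5), its conditional second moment exceeds that of $S_i^\circ$ by at most $2/\Lambda$. Thus
$$
n^{-1}E\sum_i\hat\psi_i^2\le I_2+2/\Lambda+O_\Lambda(a^2)+o(1).
$$
Apply Lemma 9. Let $n\to\infty$, then $a\to0$, and then $H,\Lambda\to\infty$. ∎

### Proof of Theorem 3

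Put $t=h/\sqrt n$ and $x(w)=1/\{1+2\lambda(w)\}$. We use the identities
$$
1-x=2\lambda x,\qquad (1-x)^2+2\lambda x^2=1-x=\kappa_3(\lambda). \tag{6}
$$
Since $\mathcal N^\circ_\delta\subset\mathcal N_\delta$, it suffices to bound the power over $\mathcal N^\circ_\delta$ and to construct a test that is valid over $\mathcal N_\delta$.

*Bound on the power.* Fix $\eta$ and $\Lambda$. Put $x'=x$ at points of light cells where $\Delta\ge\eta$, and $x'=0$ elsewhere. Define
$$
a=\big(|t|x'/\sqrt\Delta\big)^{1/2},\qquad b=\operatorname{sign}(t)\big(|t|x'\sqrt\Delta\big)^{1/2},
$$
with $a=b=0$ where $x'=0$. Then $ab=tx'$ and $a^2\Delta=b^2$.

Draw independent fair signs $\omega_k$, and keep $W\sim F$. On $C_k$, give $Z$ the conditional density $1+a\omega_ku$ relative to $P_0$. Set
$$
\theta=\theta_0+t,\qquad g=g_0-t\rho-b\omega_k,\qquad \sigma^2=1-b^2 .
$$
For large $n$, these laws belong to the null hypothesis in $\mathcal N^\circ_\delta$.

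Condition on all the $W_i$. By Taylor's theorem, the density of $N(m,1-b^2)$ relative to $N(0,1)$ is
$$
1+my+\tfrac12(m^2-b^2)(y^2-1)+O(|m|^3+|m|b^2+b^4),
$$
where the remainder is measured in $L^4$. Here $m=t(D-\rho)-b\omega_k$, so that $m^2-b^2=O(|t|^{3/2})$. The likelihood ratio of unit $i$ with respect to $P_0$ is therefore
$$
1+\omega_ks_i+t(D_i-\rho_i-x_i'u_i)y_i+O(|t|^{3/2}),\qquad s_i=a_iu_i-b_iy_i .
$$
Under $P_0$, the $s_i$ are conditionally independent and centred, with variances $2|t|x'_i\sqrt{\Delta_i}$.

Call each occupied light cell a *block*, and let each unit in a heavy cell be a block by itself. The mixture likelihood ratio $L$ is a product of conditionally independent block factors $1+X_k$, where each $X_k$ has conditional mean zero. For a block with $N$ units, multiplying the expansions and averaging over the sign gives
$$
X_k=t\sum_i(D_i-\rho_i-x_i'u_i)y_i+\sum_{i<j}s_is_j+O(K^N|t|^{3/2}).
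$$
The remainder is in $L^4$, and $K$ does not depend on $n$. The two displayed sums are orthogonal.

By (3) and Lemma 7, the conditional second moments of the $X_k$ add up to $v_n^2+o_p(1)$, where
$$
v_n^2=h^2\Big(I_F+E_0\big[\Delta\{(1-x')^2+2\lambda x'^2\}\big]\Big).
$$
By (6), $v_n^2\le h^2(I_3+\eta+1/\Lambda)$. By (3), the conditional fourth moments add up to $O_p(1/n)$.

Lyapunov's theorem and the expansion of $\log(1+X_k)$ now show that, along any subsequence on which $v_n\to v$,
$$
\log L\to N(-v^2/2,\,v^2)\quad\text{in distribution under }P_0 .
$$
A test $\varphi$ of level $\alpha$ has $E_0(\varphi L)\le\alpha$. Hence, for every $k>0$,
$$
E_0\varphi\le k\alpha+E_0(1-kL)_+ .
$$
Take $k=\exp(vz_\alpha-v^2/2)$. The right side then converges to $\Phi(v-z_\alpha)$. Finally, let $\eta\to0$ and $\Lambda\to\infty$.

*A test attaining the bound.* Put $s=-\operatorname{sign}(t)$, and define
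$$
y_i^*=y_i-tD_i,\qquad \xi_i=s(D_i-\rho_i-x_iu_i)y_i^*,\qquad v_i=u_i/\sqrt{\Delta_i}+sy_i^* ,
$$
with $0/0=0$. The test statistic is
$$
\Psi=\sum_i\xi_i-\frac{e^\delta}{2}\sum_{i\ne j}1\{W_i=W_j\}\,x_i\sqrt{\Delta_i}\,v_iv_j .
$$
Reject when $\Psi>\sqrt{nI_3}\,(z_\alpha+\delta^{1/3})$.

*Step 1: the mean.* Let $P\in\mathcal N_\delta$ satisfy the null hypothesis. Put $r=g-g_0$ and $\bar u=E_P(u\mid W)$. Then $y^*=r(W)+\sigma(W)\varepsilon$. Also $|\bar u|\le C\delta\sqrt\Delta$, by the density condition and the Cauchy–Schwarz inequality.

The first sum in $\Psi$ has mean $nE_P\{(1-x)s\bar ur\}$. The conditional mean of $v$ given $W$ is $m=\bar u/\sqrt\Delta+sr$, and
$$
\sqrt\Delta\,m^2\ge4(s\bar ur)_+ .
$$
Since $(n-1)P(W=w)\ge e^{-\delta}\lambda(w)$, the subtracted term has mean at least $nE_P\{2\lambda x(s\bar ur)_+\}$. By (6), it follows that
$$
E_P\Psi\le0\quad\text{throughout the null hypothesis.}
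$$

Under $P_0$, we have $y^*=\varepsilon-tD$. So $E_0\xi_i=|t|I_3$ and $m=O(|t|)$, which gives
$$
E_0\Psi=|h|\sqrt n\,I_3+O(1).
$$

*Step 2: the fluctuations.* Let $P$ be any sequence of null laws, or let $P=P_0$. For large $n$, the conditional means of $\xi_i$ and $v_i$ given $W_i$ are $O(\delta)$ in both cases.

Let $\Psi^\circ$ be $\Psi$ with $\xi_i$ and $v_i$ replaced by their conditionally centred versions $\tilde\xi_i$ and $\tilde v_i$. Since $x\le1/(1+\lambda)$, Lemma 7 gives
$$
E(\Psi-E\Psi-\Psi^\circ)^2\le C\delta^2n. \tag{7}
$$

Given all the $W_i$, the two sums in $\Psi^\circ$ are orthogonal. Where $\Delta>0$, we have $\operatorname{var}(v\mid W)=2+O(\delta)$. By Lemma 7 and (6), the conditional variance of $\Psi^\circ/\sqrt n$ is
$$
I_F+E_0\big[\Delta\{(1-x)^2+2\lambda x^2\}\big]+O(\delta)+o_p(1)=I_3+O(\delta)+o_p(1).
$$

Pairs at atoms with $\lambda>\log n$ contribute variance $O(n/\log n)$, so they may be dropped. What remains is a sum over conditionally independent blocks. These are the atoms with $\lambda\le\log n$, together with single units elsewhere.

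Where $\Delta>0$, we have $E(\tilde v^4\mid W)\le C/\Delta$. Two applications of the Marcinkiewicz–Zygmund inequality for martingale differences bound the fourth moment of a block of $N$ units by $CN^4$. The expected total of these bounds is $O(n\log^3n)=o(n^2)$. By Lyapunov's theorem,
$$
\sup_z\big|P(\Psi^\circ\le z\sqrt{nI_3})-\Phi(z)\big|\le C\delta+o(1). \tag{8}
$$

*Step 3: level and power.* By (7), (8) and Chebyshev's inequality, the rejection probability under any null law is at most
$$
1-\Phi(z_\alpha+\delta^{1/3}/2)+C\delta+C\delta^{4/3}+o(1).
$$
This is less than $\alpha$ for small $\delta$ and large $n$. The same two bounds, with the value of $E_0\Psi$ from Step 1, show that the power at $P_0$ is at least
$$
\Phi(|h|\sqrt{I_3}-z_\alpha)-O(\delta^{1/3})-o(1).\qquad∎
$$

## Appendix D. Proofs of Corollary 4 and Proposition 5

*Corollary 4.* For each $j$, the function $\kappa_j(\lambda)$ is within constant factors of $\min(\lambda,1)$. Likewise, $1-\kappa_j(\lambda)$ is within constant factors of $1/(1+\lambda)$. This proves (a).

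In (b), Chebyshev's inequality gives
$$
\log\lambda(W)=\log(n-1)-d\mathcal H+O_p(\sqrt d).
$$
So $\lambda(W)\to\infty$ in probability in the first case, and $\lambda(W)\to0$ in probability in the second. The claims about $I_j$ follow from (a).

In the first case, $E_0(\bar\pi_1-\rho_1)^2\le E_0(1/|T_1|)\to0$. In the second, $\bar\pi_1=\pi_1$ with probability tending to one. With C1, these facts give the claims about $V$. ∎

*Proposition 5.* Put $r=g-\tilde g$. Identity (1), applied to $\tilde\pi$, gives
$$
(\hat\theta-\theta)\sum_iS_iD_i=\sum_iS_i\varepsilon_i+\sum_i(D_i-\pi_i)r(W_i)+\sum_i(\pi_i-\tilde\pi_i)r(W_i).
$$
The three terms on the right are $O_p(\sqrt n)$, $O_p(\sqrt n\|r\|)$ and $O_p(n\|\tilde\pi-\pi\|\|r\|)$. Also $\sum_iS_iD_i\ge c\sum_iD_i$, which is of order $n$. This proves the first claim.

Under the additional assumptions, the last two terms are $o_p(\sqrt n)$. Given the design, the first term is $N(0,\sum_iS_i^2)$. By Jensen's inequality,
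$$
n^{-1}E\sum_i\{S_i-(D_i-\bar\pi_i)\}^2\le\|\tilde\pi-\pi\|^2\to0 .
$$
As in the proof of Theorem 1(a), Lemma 6 then shows that $n^{-1}\sum_iS_i^2$ and $n^{-1}\sum_iS_iD_i$ are both $I_1+o_p(1)$. Slutsky's theorem completes the proof. ∎

## References

Armstrong, T. B. and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica* **86**, 655–683.

Beaumont, J.-F. (2008). A new approach to weighting and inference in sample surveys. *Biometrika* **95**, 539–553.

Benkeser, D., Cai, W. and van der Laan, M. J. (2020). A nonparametric super-efficient estimator of the average treatment effect. *Statist. Sci.* **35**, 484–495.

Brookhart, M. A., Schneeweiss, S., Rothman, K. J., Glynn, R. J., Avorn, J. and Stürmer, T. (2006). Variable selection for propensity score models. *Am. J. Epidemiol.* **163**, 1149–1156.

Cai, T. T. and Low, M. G. (2004). An adaptation theory for nonparametric confidence intervals. *Ann. Statist.* **32**, 1805–1840.

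Ertefaie, A., Asgharian, M. and Stephens, D. A. (2013). Variable selection in causal inference using penalization. arXiv:1311.1283.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**, 59–79.

Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica* **66**, 315–331.

Hahn, J. (2004). Functional restriction and efficiency in causal inference. *Rev. Econ. Statist.* **86**, 73–76.

Herren, A. and Hahn, P. R. (2023). On true versus estimated propensity scores for treatment effect estimation with discrete controls. arXiv:2305.11163.

Leeb, H. and Pötscher, B. M. (2005). Model selection and inference: facts and fiction. *Econometric Theory* **21**, 21–59.

Lindsay, B. G. (1983). Efficiency of the conditional score in a mixture setting. *Ann. Statist.* **11**, 486–497.

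Okubo, S. (2026). Optimal covariate adjustment beyond the average treatment effect: treated-population and overlap-weighted estimands. arXiv:2609.11222.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* **2**, 335–421.

Robins, J. M., Mark, S. D. and Newey, W. K. (1992). Estimating exposure effects by modelling the expectation of exposure conditional on confounders. *Biometrics* **48**, 479–495.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statist. Med.* **16**, 285–319.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Statist.* **3**, 1305–1321.

Rotnitzky, A. and Smucler, E. (2020). Efficient adjustment sets for population average causal treatment effect estimation in graphical models. *J. Mach. Learn. Res.* **21**(188), 1–86.

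Shortreed, S. M. and Ertefaie, A. (2017). Outcome-adaptive lasso: variable selection for causal inference. *Biometrics* **73**, 1111–1122.

Veach, E. and Guibas, L. J. (1995). Optimally combining sampling techniques for Monte Carlo rendering. *Proc. SIGGRAPH '95*, 419–428.

Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
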